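\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\sem}{\setminus}
\newcommand{\subs}{\subseteq}

\title{A simple approximation algorithm for rooted $k$-edge-connectivity
in quasi-bipartite digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\sc Min-Cost Rooted Subset $k$-Edge-Connection} problem we seek a cheapest
subgraph of a digraph in which a root $r$ has $k$ edge disjoint paths to each terminal
of a set $T$. Nutov obtained approximation ratio $4H(k)(1+\ln|T|)$ when each edge of
positive cost has an end in $T\cup\{r\}$, where $H$ denotes the harmonic number.
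His theorem applies more generally to covering, in a quasi-bipartite digraph, a positively
$T$-intersecting supermodular function with maximum value $k$. Here sets of positive value
contain a terminal, and the minimal sets of largest residual value must be computable in
polynomial time. We give a short self-contained proof of this theorem, with the better
ratio $2H(k)H(|T|)$, which holds also against the cut LP. The algorithm extends the moat
growing procedure of Friggstad, K\"onemann, and Shadravan for the case $k=1$.
It needs no halo families and no decomposition of an optimal solution.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%

Throughout, graphs are directed and may have parallel edges, costs are non-negative,
and instances are feasible. Our motivating problem is the following.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\underline{\sc Min-Cost Rooted Subset $k$-Edge-Connection}\\
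{\em Input:} A graph $G=(V,E)$ with edge costs $c$, terminals $T\subset V$,
a root $r\in V\sem T$, and an integer $k$.\\
{\em Output:} A cheapest subgraph in which each terminal is reached from $r$ by $k$
edge disjoint paths.
\end{minipage}}\end{center}

An edge set is {\bf quasi-bipartite} if each of its edges has an end in $T\cup\{r\}$.
For quasi-bipartite $E$, Chan, Laekhanukit, Wei, and Zhang \cite{CLWZ} obtained ratio
$O(\log k\log|T|)$ by LP rounding. Nutov \cite{N} then gave a combinatorial algorithm
in a more general setting, which we now describe.

An edge $uv$ {\bf enters} a set $A\subs V$ if $v\in A$ and $u\notin A$. Let
$\delta_J(A)$ be the set of edges of $J$ that enter $A$, and let $d_J(A)=|\delta_J(A)|$.
Recall that $d_J$ is submodular. The edge set $J$ {\bf covers} an integer valued set
function $f$ if $d_J(A)\ge f(A)$ for every $A\subs V$.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
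\underline{\sc Min-Cost Set Function Edge Cover}\\
{\em Input:} A graph $G=(V,E)$ with edge costs $c$, and a function $f:2^V\to\mathbb{Z}$.\\
{\em Output:} A cheapest $J\subs E$ covering $f$.
\end{minipage}}\end{center}

\noindent
The optimum is at least the value of the cut LP,
\[
\tau=\min\{c\cdot x \;:\; x(\delta_E(A))\ge f(A)\ \text{ for all } A\subs V,\ \ 0\le x\le 1\}.
\]

A set $A$ is {\bf $f$-positive} if $f(A)>0$. We call $f$
{\bf positively $T$-intersecting supermodular} if each $f$-positive set contains a
terminal,\footnote{This condition is part of the definition of $T$-intersecting families in
\cite[Definition~1]{CKN}. It is implicit in \cite{N}, where the number of cores is bounded
by $|T|$. It cannot be dropped there or here unless P$=$NP: with one isolated terminal and
all edges leaving a root, we would get a constant ratio for {\sc Hitting Set}.}
and
\[
f(A)+f(B)\le f(A\cap B)+f(A\cup B)
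\]
for all $f$-positive sets $A,B$ that share a terminal. The graph $G$ is
{\bf $f$-quasi-bipartite} if each edge has an end that is a terminal or lies in no
$f$-positive set.

The {\bf residual function} of an edge set $I$ is $f^I(A)=\max\{f(A)-d_I(A),0\}$, and
$\max(f)$ is the largest value of $f$. The {\bf cores} of a set family are its inclusion
minimal members. We access $f$ as in \cite{N}.

\begin{assumption}\label{a:1}
Given any edge set $I$, one can compute in polynomial time the cores of the family
$\{A: f^I(A)=\max(f^I)\}$.
\end{assumption}

Let $H(k)=\sum_{i=1}^k 1/i$, with $H(0)=0$. The main theorem of \cite{N} gives ratio
$4H(\max(f))(1+\ln|T|)$ in this setting. Since $H(|T|)\le 1+\ln|T|$, it follows from
the next theorem.

\begin{theorem}\label{t:1}
Let $f$ be positively $T$-intersecting supermodular and let $G$ be $f$-quasi-bipartite.
Under Assumption~\ref{a:1}, a cover of $f$ of cost at most
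$2H(\max(f))\cdot H(|T|)\cdot\tau$ can be computed in polynomial time.
\end{theorem}

For rooted connectivity, let $E_0$ be the set of edges of cost zero. Put
$f(A)=\max\{k-d_{E_0}(A),0\}$ if $A$ meets $T$ and omits $r$, and $f(A)=0$ otherwise.
By Menger's Theorem, our task is to cover $f$ by edges of $E\sem E_0$. Submodularity of
$d_{E_0}$ makes $f$ positively $T$-intersecting supermodular, no $f$-positive set contains
$r$, and Assumption~\ref{a:1} holds by one minimum cut computation per terminal.
Hence we get:

\begin{corollary}\label{c:1}
{\sc Min-Cost Rooted Subset $k$-Edge-Connection} can be approximated within
$2H(k-k_0)\cdot H(|T|)$ if $E\sem E_0$ is quasi-bipartite and $E_0$ contains $k_0<k$
edge disjoint paths from $r$ to each terminal.
\end{corollary}

Our main contribution is the proof. Both \cite{CLWZ} and \cite{N} work with the
{\em halo family} of a core, which consists of the members that contain no other core,
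and both decompose an optimal (fractional or integral) solution into covers of these
families. The proof in \cite{N}, the simplest one we know of, relies on three earlier
results on such families: a theorem of Frank that splits a multiple cover into disjoint
covers, a description of the minimal covers, and an algorithm for a min-cost cover.
It then bounds the overlap between the covers, and finds a star of low density in an
auxiliary graph. We need none of these steps. We grow a set around each core until a
fully paid edge lets us reduce the number of cores, and the optimal solution appears in
a single inequality. The only fact used without proof for Theorem~\ref{t:1} is the
submodularity of $d_J$.

The closest earlier work is by Friggstad, K\"onemann, and Shadravan \cite{FKS}, who proved
the bound $2H(|T|)\cdot\tau$ for {\sc Directed Steiner Tree} (the case $k=1$) in
quasi-bipartite graphs. From them we take the plan of growing moats afresh in each
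iteration, and of charging the purchased edges to the moats that contain the head of the
last edge. They relate this plan to work of Guha, Moss, Naor, and Schieber \cite{GMNS}.
Their proof is in terms of shortest paths and components of a partial tree, and it
maintains ``virtual bodies'', ``mates'', and several disjointness invariants.
What is new here is to replace paths by {\em links}, which make sense for set families,
and to stop by counting cores. This handles every $f$ as in Theorem~\ref{t:1} and also
removes that bookkeeping. Links are related to the auxiliary zero cost edges that Cohen,
Kamma, and Niklanovits \cite{CKN} use to record that every member containing one node
contains another. Measuring progress by the number of cores follows \cite{KN,Np,N}, and
goes back to the counting of components by Klein and Ravi \cite{KR}. Covering the sets of
largest residual value first is the method of Goemans et al.\ \cite{GGPSTW}.

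We close with some further background. For {\sc Directed Steiner Tree} in general graphs,
Charikar et al.\ \cite{CCCD} gave ratio $O(|T|^\epsilon)$ for each fixed $\epsilon>0$.
Quasi-bipartite instances were first studied in undirected graphs \cite{RV}. In digraphs
they include {\sc Set Cover}, so a factor of order $\log|T|$ is unavoidable unless P$=$NP
\cite{DS}. For $k=1$, a greedy algorithm of Hibi and Fujito \cite{HF} also achieves a
logarithmic ratio on these instances, and a constant ratio is known when the graph in
addition excludes a fixed minor \cite{FM}. For arbitrary $k$, Frank \cite{F} solved the
problem exactly when the heads of all positive cost edges are terminals.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Covering $f$ by reducing the number of cores (Theorem~\ref{t:1})}\label{s:2}
%%%%%%%%%%%%%%%%%%%%%%%%

Fix a partial solution $I\subs E$ with $p=\max(f^I)\ge1$, and let
$\FF=\{A: f^I(A)=p\}$. Each member of $\FF$ is $f$-positive and so contains a terminal.
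For $S\subs E\sem I$ let
\[
\FF^S=\{A\in\FF: d_S(A)=0\}=\{A: f^{I\cup S}(A)=p\}.
\]
Let $\nu(S)$ be the number of cores of $\FF^S$, and write $\nu=\nu(\emptyset)$.
We start with a standard uncrossing fact, cf.\ \cite{F}.

\begin{lemma}\label{l:uncross}
If $A,B\in\FF^S$ share a terminal, then $A\cap B,A\cup B\in\FF^S$; if moreover $B$ is a
core of $\FF^S$, then $B\subs A$. In particular, no terminal lies in two cores of $\FF^S$,
and $\nu(S)\le|T|$.
\end{lemma}
\begin{proof}
The function $g=f-d_{I\cup S}$ is at most $p$, with equality exactly on $\FF^S$.
As $A,B$ are $f$-positive and $d_{I\cup S}$ is submodular,
$2p=g(A)+g(B)\le g(A\cap B)+g(A\cup B)$. Thus both terms on the right equal $p$.
If $B$ is a core, then $A\cap B=B$ by minimality.
\end{proof}

The next lemma is proved in Section~\ref{s:3}.

\begin{lemma}\label{l:main}
One can find in polynomial time a set $S\subs E\sem I$ such that $\nu(S)<\nu$ and
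\[
c(S)\le\frac{2\tau}{p}\cdot\frac{\nu-\nu(S)}{\nu}\ .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Begin with $I=\emptyset$. As long as $\max(f^I)\ge1$, add to $I$ the set $S$ of
Lemma~\ref{l:main}. Each such $S$ is nonempty, so there are at most $|E|$ iterations.
Since $(\nu-\nu(S))/\nu\le H(\nu)-H(\nu(S))$, an iteration costs at most
\[
\frac{2\tau}{p}\,\bigl(H(\nu)-H(\nu(S))\bigr).
\]
If $\nu(S)>0$, the next iteration has the same $p$ and starts with $\nu(S)$ cores.
If $\nu(S)=0$, then $p$ decreases. So for each value of $p$ these bounds telescope to
at most $2\tau H(|T|)/p$. Summing over $p=1,\dots,\max(f)$ gives the theorem.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{l:main}}\label{s:3}
%%%%%%%%%%%%%%%%%%%%%%%%

In this section, a core is a core of $\FF$ unless another family is named.
We say that $P\subs E\sem I$ {\bf links} a node $w$ to a core $C$ if
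\begin{center}
every member of $\FF^P$ that contains $C$ also contains $w$.
\end{center}
For example, a path from $w$ to $C$ has this property, and so does the empty set
if $w\in C$.

\subsection{Roadmap of the proof}

For each core $C$ we grow a set $A_C$, called the {\bf moat} of $C$. When a node $w$ joins
$A_C$ we record the current time $\theta_C(w)$ and an edge set $P_C(w)$.
The clock starts at $\theta=0$, with $A_C=C$, and with $\theta_C(w)=0$ and
$P_C(w)=\emptyset$ for $w\in C$. While the clock runs, each moat pays at rate $1$ to each
edge of $E\sem I$ that enters it. An edge $e$ is {\bf paid} once it has received $c(e)$
in total. The procedure repeats the following round.

\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
\begin{enumerate}
\item Run the clock (possibly for no time) until some paid edge $e=uv\in E\sem I$
enters a moat.
\item Let $\KK=\{C: v\in A_C\}$ and $S=\{e\}\cup\bigcup_{C\in\KK}P_C(v)$.
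If $\nu(S)<\nu$, return $S$.
\item Otherwise, as we will show, $\KK$ consists of one core $C$, and some core $B$ of
$\FF^S$ contains $C$. Add each node $w\in B\sem A_C$ to $A_C$, with $P_C(w)=S$ and
$\theta_C(w)=\theta$.
\end{enumerate}
\end{minipage}}\end{center}

\noindent
Note that $I$ and $\FF$ stay fixed; only the returned set is bought.
The procedure maintains the following invariant for every core $C$ and every $w\in A_C$:
\begin{equation}\label{e:inv}
C\subs A_C\in\FF,\qquad P_C(w)\text{ links $w$ to $C$},\qquad c(P_C(w))\le\theta_C(w).
\end{equation}
The analysis consists of three inequalities, valid in every round.
\begin{itemize}
\item[\bf (A)] $|\KK|\le\nu-\nu(S)+1$, because $S$ links both ends of $e$ to each core
in $\KK$ (Lemmas \ref{l:count} and~\ref{l:round}).
\item[\bf (B)] $c(S)\le|\KK|\cdot\theta$, because only the moats of $\KK$ paid for $e$
(Lemma~\ref{l:round}).
\item[\bf (C)] $\theta\le\tau/(p\nu)$, because no edge is overpaid (Lemma~\ref{l:time}).
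\end{itemize}
The returned set has $\nu-\nu(S)\ge1$, and therefore
\[
c(S)\le\bigl(\nu-\nu(S)+1\bigr)\cdot\frac{\tau}{p\nu}
\le\frac{2\tau}{p}\cdot\frac{\nu-\nu(S)}{\nu}\ ,
\]
which is the bound in Lemma~\ref{l:main}. We check the running time in
Section~\ref{ss:impl} and prove the three lemmas in Section~\ref{ss:proofs}.

\subsection{Implementation}\label{ss:impl}

Let $n=|V|$. Each round but the last enlarges a moat (Lemma~\ref{l:round}), so there are
at most $n|T|$ rounds. Step~1 takes the minimum, over the edges that enter a moat, of the
unpaid cost divided by the number of moats entered. The numbers stay small: in each round
but the last a single moat $A_C$ pays for $e$, so $\theta=\theta_C(v)+c(e)$.

Steps 2 and 3 need only the cores of $\FF^S$. If $\max(f^{I\cup S})<p$ there are none, and
otherwise Assumption~\ref{a:1} supplies them. For any $J\subs E$, the number $\max(f^J)$ is
the value of $f^J$ on any of the sets returned by Assumption~\ref{a:1}.\footnote{No separate
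evaluation oracle is needed. The set $\emptyset$ is returned exactly when $f^J\equiv0$.
Otherwise take a returned set $B$; by feasibility $B\ne V$. Let $Z$ be a directed cycle of
dummy edges through all of $V$ that enters $B$ once. As $Z$ enters every set other than
$\emptyset$ and $V$, the value $f^J(B)\le|E|$ is the least number of copies of $Z$ whose
addition to $J$ causes $\emptyset$ to be returned. Dummy edges are used in \cite{N} too.}
Thus the procedure runs in polynomial time. It solves no linear program, as $\tau$ is
used only in the analysis.

\subsection{Proofs of the lemmas}\label{ss:proofs}

The first lemma is the only place where we use that $G$ is $f$-quasi-bipartite.

\begin{lemma}\label{l:count}
Let $\KK$ be a nonempty set of cores, and suppose that $S$ links both ends of an edge
$uv\in E$ to each core in $\KK$. Then $\nu(S)\le\nu-|\KK|+1$. If $\nu(S)\ge\nu$, then
$\KK$ consists of one core, and this core is contained in a core of $\FF^S$.
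\end{lemma}
\begin{proof}
Each core of $\FF^S$ contains a core of $\FF$, and by Lemma~\ref{l:uncross} no two of them
contain the same one. Hence at most $\nu-|\KK|$ cores of $\FF^S$ contain no member of $\KK$.
Any other core of $\FF^S$ contains both $u$ and $v$. If there is such a core, then $u$ or
$v$ is a terminal, since the core is $f$-positive and $G$ is $f$-quasi-bipartite.
By Lemma~\ref{l:uncross} there is thus at most one such core, and
$\nu(S)\le\nu-|\KK|+1$. For $\nu(S)\ge\nu$ to hold, this core must exist and $|\KK|$ must
be $1$.
\end{proof}

The next lemma shows that the procedure is well defined, and gives {\bf (A)} and {\bf (B)}.
The invariant (\ref{e:inv}) holds at the start, so by induction the lemma applies to
every round.

\begin{lemma}\label{l:round}
Suppose that {\em(\ref{e:inv})} holds at the start of a round. Then step~1 ends, the set
$S$ links $u$ and $v$ to each core in $\KK$, and $c(S)\le|\KK|\cdot\theta$. If $S$ is not
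returned, then step~3 is well defined, enlarges a moat, and preserves {\em(\ref{e:inv})}.
\end{lemma}
\begin{proof}
Each moat is in $\FF$, so by feasibility some edge of $E\sem I$ enters it.
Hence step~1 ends. Also $\KK\ne\emptyset$, since $e$ enters a moat.

Let $C\in\KK$ and $C\subs A\in\FF^S$. Then $v\in A$, since $P_C(v)\subs S$.
As $e\in S$ does not enter $A$, also $u\in A$. So $S$ links $u$ and $v$ to $C$.

A moat pays for $e$ only while it contains $v$, and moats never shrink. Thus $A_C$ has paid
at most $\theta-\theta_C(v)$ to $e$ if $C\in\KK$, and nothing otherwise.
Since $e$ is paid, (\ref{e:inv}) gives
\[
c(S)\le c(e)+\sum_{C\in\KK}c(P_C(v))
\le\sum_{C\in\KK}\bigl(\theta-\theta_C(v)\bigr)+\sum_{C\in\KK}\theta_C(v)
=|\KK|\cdot\theta .
\]

Now suppose that $\nu(S)\ge\nu$. By Lemma~\ref{l:count}, $\KK=\{C\}$ and some core $B$ of
$\FF^S$ contains $C$. The moat that $e$ enters must be $A_C$, and $S$ links $u$ to $C$,
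so $u\in B\sem A_C$ and the moat grows. We check the three parts of (\ref{e:inv}).
The sets $A_C,B\in\FF$ share a terminal of $C$, so $A_C\cup B\in\FF$ by
Lemma~\ref{l:uncross}. By the same lemma, every member of $\FF^S$ that contains $C$
contains $B$; that is, $S$ links each node of $B$ to $C$. Finally, $c(S)\le\theta$
since $|\KK|=1$.
\end{proof}

The last lemma, a form of weak LP duality, gives {\bf (C)}.

\begin{lemma}\label{l:time}
At all times, $p\nu\theta\le\tau$.
\end{lemma}
\begin{proof}
Let $x$ be an optimal solution of the cut LP. Since $x\le1$, each $A\in\FF$ satisfies
\[
x(\delta_{E\sem I}(A))\ge f(A)-d_I(A)=p .
\]
Let $y_e$ be the amount received so far by $e\in E\sem I$. Then $y_e\le c(e)$, as the clock
does not run while a paid edge enters a moat. Each of the $\nu$ moats is in $\FF$, so
$\sum_{e\in E\sem I}x_ey_e$ grows at rate at least $p\nu$. Hence
$p\nu\theta\le\sum_{e\in E\sem I}x_ey_e\le c\cdot x=\tau$.
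\end{proof}

Lemma~\ref{l:main} is now proved, and with it Theorem~\ref{t:1} and Corollary~\ref{c:1}.

\end{document}
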